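# The Cost of an Unknown Horizon Is Paid Once per Dimension of the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the last iterate of SGD must be accurate whenever the run is stopped, and that the gradient noise has only a finite $p$th moment, $1<p\le2$. Peng, Tang and Jia (2026) proved that on smooth convex problems no scalar step sizes then beat the exponent $\beta=2(p-1)/(3p-1)$, even for i.i.d. additive noise on the line. A known horizon allows $\alpha=(p-1)/p$. We determine how much of a run their lower bound can affect. If additive noise spans $k$ dimensions, a rule that merely skips some SGD steps attains $\tilde O(t^{-\alpha})$ at all times outside $k$ windows $[T_i,CT_i^\gamma]$, where $\gamma=2/(3-p)$, and $\tilde O(t^{-\beta})$ inside them. Neither $k$ nor $\gamma$ can be reduced. In finite dimension the optimal almost sure exponent of adaptive step sizes is $\alpha$, which improves $2/5$ to $1/2$ under finite variance. This rate extends to i.i.d. smooth convex sample losses. The almost sure exponent remains $\beta$ for deterministic clipping schedules, and for all step sizes on one fixed problem in $\ell^2$.

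## 1 Introduction

A guarantee for a run that may be stopped at any moment has to cover all of its iterates on a single event. Under heavy-tailed noise this requirement slows down SGD. We ask whether the slowdown lasts for the whole run.

Consider a smooth convex objective and updates
$$x_{t+1}=x_t-c_tg_t,\qquad c_t\ge0,\tag{1}$$
where $g_t$ is a stochastic gradient at $x_t$ and $c_t$ may depend on $g_1,\dots,g_t$. Following Peng, Tang and Jia (2026), we call these *gradient-only rules*. Clipped SGD is an example. For noise with a finite $p$th moment, put
$$\alpha=\frac{p-1}{p},\qquad \beta=\frac{2(p-1)}{3p-1},\qquad \gamma=\frac{2}{3-p}.$$
At $p=2$ these numbers are $1/2$, $2/5$ and $2$.

When the horizon is known, clipped SGD attains the statistical exponent $\alpha$ at its last iterate (Liu, 2026; Jiang et al., 2026). Without a horizon, Peng et al. (2026, Theorems 2 and 4) showed that the best time-uniform exponent of gradient-only rules is $\beta$. Their upper bound also gives the best almost sure rate that we know of for such rules. For bounded step sizes chosen before $g_t$ is seen, the almost sure exponent at $p=2$ is $1/3$ (Ou et al., 2026). Ou et al. ask what dependence on $g_t$ can gain.

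The hard instances of Peng et al. have one-dimensional additive noise. Each defeats a given error bound on a finite prefix of the run. It is natural to expect that superposing them at infinitely many scales gives one instance that is hard forever.

### 1.1 Main Results

This expectation fails in finite dimension, because each repetition of the obstruction uses up a dimension of the noise.

For additive noise of rank $k$, Theorem 1 confines the obstruction to $k$ windows $[T_i,CT_i^\gamma]$. The rule knows neither $k$ nor the noise law, and its constants do not depend on the rank or the dimension. Theorem 2 shows that $k$ windows of this length are necessary, already for quadratic objectives. Theorem 3 determines the almost sure exponents, and Theorem 4 extends the exponent $\alpha$ beyond additive noise.

| Guarantee | Best rate at $p=2$ | Source |
|---|---|---|
| At all times, uniformly over noise laws | $t^{-2/5}$ | Peng et al. |
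| At all times outside $k$ windows $[T_i,CT_i^2]$ | $t^{-1/2}$ | Theorems 1–3 |
| Almost surely, $k<\infty$ | $t^{-2/5}\to t^{-1/2}$ | Theorem 3 |
| Almost surely in $\mathbb R^d$, deterministic clipping schedule | $t^{-2/5}$ | Peng et al.; Theorem 3 |
| Almost surely, $k=\infty$ | $t^{-2/5}$ | Theorem 3 |

*Table 1. Last-iterate rates of gradient-only rules under additive noise of rank $k$, up to logarithms. The arrow starts at the previous bound.*

### 1.2 Techniques and Organization

Large gradients must be discarded to avoid overshooting, and discarding them creates a bias. We cancel the bias by selecting among the remaining gradients. This can fail only if, in some direction, the discarded tail carries a constant fraction of the first absolute moment of the noise. Directions with this property at well-separated times are linearly independent (Lemma 7), which bounds the number of windows.

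Sections 3–5 state the results. Appendices A and B cover related work and open problems, and Appendices C–G contain the proofs.

## 2 Problem Setting

We work in a real separable Hilbert space and use the normalization $L=R=\sigma=1$ of Peng et al. Write $\operatorname{clip}(g,\lambda)$ for the projection of $g$ onto the centered ball of radius $\lambda$.

**Assumption 1 (Objective).** The function $f$ is convex with a $1$-Lipschitz gradient. It has a minimizer with $\|x^\star\|\le1$, and $x_1=0$. We write $G(x)=f(x)-f(x^\star)$.

**Assumption 2 (Additive noise).** We observe $g_t=\nabla f(x_t)+\xi_t$, where the $\xi_t$ are independent copies of a centered vector $\xi$ with $\mathbb E\|\xi\|^p\le1$.

The *rank* of $\xi$ is the dimension of the smallest closed subspace that contains it almost surely. In a gradient-only rule, the finite factor $c_t$ in (1) is a measurable function of $t$, $p$, a confidence level $\delta$, the gradients $g_1,\dots,g_t$ and an independent seed.

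## 3 Finite Rank: Time-Uniform Guarantees

### 3.1 An Upper Bound by Skipping Steps

A *block* consists of $\ell$ consecutive queries at one point. It *passes the $(\lambda,a)$-test* if two conditions hold:

- Its gradients form a set of diameter at most $2\lambda$.
- Its last gradient $g$ and the preceding one $g'$ satisfy $\langle a,g-g'\rangle>0$. A fair coin decides ties.

The test uses only differences of gradients, so its outcome does not depend on the query point.

**Algorithm 1.** In epoch $j=0,1,\dots$, let $n=2^j$ and $\ell=\lceil20+8\log(n/\delta)\rceil$. The epoch has $n(2\ell+1)$ rounds and ends at round $N_j$. Put $\lambda_r=N_j^{1-3r/2}$. If $\ell^6n^{-\beta}>1$, the epoch is *idle* and the iterate does not move. Otherwise:

1. *Calibrate, without moving.* Set $S_0=0$. For $i=1,\dots,n$, put $a_i=-S_{i-1}$, query a block with last gradient $g$, and query one more gradient $g''$. If the block passes the $(\lambda_\alpha,a_i)$-test, set $S_i=S_{i-1}+\operatorname{clip}(g-g'',n^{1/p})$. Otherwise set $S_i=S_{i-1}$.
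2. *Decide.* If $\|S_n\|\le\ell n^{1/p}$, set $r=\alpha$. Otherwise set $r=\beta$ and reset every $a_i$ to $0$.
3. *Descend.* Repeat $n$ times: draw $i$ uniformly from $\{1,\dots,n\}$ and query a block with last gradient $g$. If it passes the $(\lambda_r,a_i)$-test, replace $x$ by $x-\ell^{-6}n^{r-1}g$.

This is a gradient-only rule. Within an epoch, $c_t$ is either zero or one fixed number.

**Theorem 1 (At most $k$ windows).** *Let Assumptions 1 and 2 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$G(x_t)\le C\,t^{-\beta}\log^8(et/\delta)\qquad\text{for all }t\ge1.$$
*If $\xi$ has rank $k<\infty$, there are $T_1,\dots,T_k>0$, depending only on $p$ and the law of $\xi$, such that on the same event*
$$G(x_t)\le C\,t^{-\alpha}\log^8(et/\delta)\qquad\text{for all }t\notin\bigcup_{i\le k}[T_i,\;C_pT_i^\gamma].$$
*Here $C$ is an absolute constant and $C_p$ depends only on $p$.*

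### 3.2 A Matching Lower Bound

**Theorem 2 (All $k$ windows are needed, at full length).** *Fix a gradient-only rule, integers $k,J\ge1$, and $C>0$, $m\ge0$, $\delta\in(0,1/2)$. Let $T_1$ be sufficiently large and let $T_{l+1}\ge T_l^\gamma$ for $l<k$. Cut each window $[T_l,T_l^\gamma]$ into $J$ pieces of equal logarithmic length.*

*There is one noise law of rank $k$ on $\mathbb R^{2k+1}$, satisfying Assumption 2, such that for every piece $I$ some quadratic objective satisfying Assumption 1 has*
$$\mathbb P\{\exists t\in I:\ G(x_t)>Ct^{-\alpha}\log^mt\}>\delta.$$

Spreading the $T_l$ far apart shows that $k-1$ windows never suffice in Theorem 1, whatever bound on their length is prescribed in terms of their left endpoints. Taking $J$ large as well shows that $\gamma$ cannot be lowered.

*Idea of the proof.* Rare spikes hide the minimizer until time $n$. Reaching it afterwards requires total step size about $n^\alpha$. Meanwhile ordinary rounds push a flat coordinate backward by $T^{-\alpha}$ per unit of step size. Only about $n/T$ spikes can push it forward, and a stiff coordinate limits each push to $n^{-\alpha/2}$. The spikes cannot keep up when $T\ll n\ll T^\gamma$.

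## 4 Almost Sure Exponents

**Theorem 3.** *Under Assumptions 1 and 2, the following hold.*

*(a) Algorithm 1 satisfies $G(x_t)=O(t^{-\beta}\log^8t)$ almost surely. If $\xi$ has finite rank, it satisfies $G(x_t)=O(t^{-\alpha}\log^8t)$ almost surely.*

*(b) For every algorithm that makes one gradient query per round, there is a one-dimensional instance on which, almost surely, $G(x_t)>t^{-\alpha}/\log t$ infinitely often.*

*(c) For every $r>\beta$ and every deterministic schedule $\eta_t\ge0$, $\lambda_t>0$, there is a one-dimensional instance on which the iteration $x_{t+1}=x_t-\eta_t\operatorname{clip}(g_t,\lambda_t)$ violates $G(x_t)=O(t^{-r})$ with positive probability.*

*(d) There is one instance in $\ell^2$ on which, almost surely, every sequence $(c_t)$ in (1) gives $G(x_t)>t^{-\beta}/\log t$ infinitely often. This includes sequences chosen with knowledge of $f$ and of all future noise.*

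The constants in almost sure bounds may be random. Part (c) shows that the gain in (a) requires adaptivity, and part (d) shows that it can be lost at infinite rank.

## 5 Beyond Additive Noise

When the noise depends on the query point, a calibration made at one point need not be valid at another. A feedback rule still recovers the almost sure rate.

**Theorem 4 (Smooth convex sample losses).** *Let Assumption 1 hold. Let $g_t=\nabla F(x_t;\omega_t)$ with i.i.d. $\omega_t$, where each $F(\cdot;\omega)$ is convex and $1$-smooth and $\mathbb E\nabla F(x;\omega)=\nabla f(x)$. Suppose that $\xi=\nabla F(x^\star;\omega)$ has finite rank and $\mathbb E\|\xi\|^p\le1$. One gradient-only rule, depending only on $p$, satisfies $G(x_t)=O(t^{-\alpha}\log^{12}t)$ almost surely on every such instance.*

The rank condition is automatic in $\mathbb R^d$, where the rule uses $O(d)$ memory and time per round.

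## 6 Discussion

The lower bound of Peng et al. lets the noise law depend on the constant in the claimed rate. Our results show that this order of quantifiers is essential. For a fixed additive law of finite rank, scalar step sizes eventually match the exponent of their running-average method, although the iterate never moves on a zero gradient.

## Appendix A. Related Work

*Lower bounds.* Liu and Yuan (2022) obtained almost sure exponents approaching $1/3$, and Ou et al. (2026) proved $1/3$ optimal for bounded predictable steps. From Ou et al. we take two devices: coupling a flat and a stiff coordinate through one step size, and dividing a moment budget among sparse scales. The one-sided Huber loss with Bernoulli spikes, and the idea of a progress budget, come from Peng et al. (2026).

*Removing the clipping bias.* U-Clip (Elesedy and Hutter, 2023) and Clip21 (Khirirat et al., 2023) correct clipping with a stored vector. That vector changes the update direction, so these methods are not gradient-only. Appendix G uses the virtual iterates of error feedback (Stich and Karimireddy, 2020), but its stored vector affects only the step size.

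*Proof tools.* Our calibration is Blackwell's (1956) approachability strategy followed by an online-to-batch conversion (Cesa-Bianchi et al., 2004). Dwivedi et al. (2019) reject samples to control discrepancy. Lemma 5 follows the method of Pinelis (1994). Comparing iterates across time scales, as in Lemma 6, goes back to Shamir and Zhang (2013) and Jain et al. (2019).

## Appendix B. Open Problems

We have not optimized logarithmic factors. The sharp window theorem is proved only for additive noise, and we do not know the optimal windows in the setting of Theorem 4. Theorem 3(c) does not cover step sizes and thresholds that adapt to past gradients.

## Appendix C. Concentration and Last-Iterate Calculations

We repeatedly use
$$\mathbb E[\|Z\|;\|Z\|>\lambda]\le\lambda^{1-p}\mathbb E\|Z\|^p,\qquad \mathbb E\|\operatorname{clip}(Z,\lambda)\|^2\le\lambda^{2-p}\mathbb E\|Z\|^p.$$
For $h>0$, put $\psi(z)=\sqrt{h^2+\|z\|^2}$, so that $\nabla\psi(z)=z/\psi(z)$.

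**Lemma 5.** *If $z$ is fixed and $\|u\|\le h$ almost surely, then*
$$\mathbb E\,e^{\psi(z+u)/h}\le\exp\Big\{\frac{\psi(z)+\langle\nabla\psi(z),\mathbb Eu\rangle}{h}+\frac{2\,\mathbb E\|u\|^2}{h^2}\Big\}.$$

**Proof.** The function $\psi$ is $1$-Lipschitz and $(1/h)$-smooth. Thus $D=\psi(z+u)-\psi(z)$ satisfies $|D|\le\|u\|$ and $D\le\langle\nabla\psi(z),u\rangle+\|u\|^2/(2h)$. Use $e^s\le1+s+s^2$ for $s=D/h\in[-1,1]$ and take expectations. ∎

In the next lemma time is counted from zero and $x_0$ is arbitrary.

**Lemma 6 (One phase of perturbed descent).** *Let $\ell\ge20+8\log n$ and $1/n\le\Gamma\le1$. Put $\eta=1/(n\Gamma)$ and $\rho=\sqrt\Gamma/\ell^3$. Let $x_t,y_t$ be adapted with $x_0=y_0$, and let $\tau\le n$ be a stopping time. Suppose that $\|x_t-y_t\|\le\rho$ for $t\le\tau$, and that for $t<\tau$*
$$y_{t+1}=y_t-\eta(\nabla f(x_t)+u_t+w_t),\qquad \mathbb E_tu_t=0,$$
$$\|u_t\|\le\frac{n\Gamma^{3/2}}{\ell^3},\qquad \mathbb E_t\|u_t\|^2\le\frac{n\Gamma^2}{\ell^6},\qquad \|w_t\|\le\frac{\Gamma}{\ell^3}\sqrt{\frac n{t+1}}.$$
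*Except with probability $n^2e^{6-\ell}$, for all $1\le t\le\tau$,*
$$\|x_t-x^\star\|\le\|x_0-x^\star\|+2\ell^{-2},\qquad G(x_t)\le2\min\{G(x_0),\ \|x_0-x^\star\|^2\,\Gamma n/t\}+\Gamma.$$

**Proof.** Let $\Phi(x)=x-\eta\nabla f(x)$. Since $\eta\le1$, this map is nonexpansive and does not increase $f$. Summing the standard inequality $2\eta[f(\Phi y)-f(z)]\le\|y-z\|^2-\|\Phi y-z\|^2$ gives
$$f(\Phi^my)\le f(z)+\|y-z\|^2/(2\eta m)\qquad\text{for all }y,z.\tag{2}$$

*Comparison with gradient descent.* Fix $s<t\le n$ and take $h=\rho\sqrt{1+\eta(t-s)}$. For $i\ge s$ let $\Delta_i=y_i-\Phi^{i-s}y_s$, frozen after $\tau$. Put $H=\nabla f(x_i)-\nabla f(\Phi^{i-s}y_s)$. Cocoercivity gives $\langle H,\Delta_i\rangle\ge\|H\|^2-\rho\|H\|$. Hence $\|\Delta_i-\eta H\|^2\le\|\Delta_i\|^2+\eta\rho^2$, and
$$\psi(\Delta_i-\eta H)\le\psi(\Delta_i)+\eta\rho^2/(2h).$$
The hypotheses give $\eta\|u_i\|\le\rho$ and $\eta^2\mathbb E_i\|u_i\|^2\le\eta\rho^2$. They also give $\sum_{s\le i<t}\eta\|w_i\|\le2\rho\sqrt{\eta(t-s)}\le2h$, through deterministic bounds on the terms. Iterating Lemma 5 yields $\mathbb Ee^{\psi(\Delta_t)/h}\le e^{1+1/2+2+2}$. By Markov's inequality and a union bound, except with probability $n^2e^{6-\ell}$,
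$$\|y_t-\Phi^{t-s}y_s\|\le\ell\rho\sqrt{1+\eta(t-s)}\qquad\text{for all }s<t\le\tau.\tag{3}$$
The case $s=0$ proves the distance bound.

*Chaining.* Fix $t\le\tau$ and put $t_0=0$. Given $t_i$, let $m=t-t_i$. If $\eta m\le4$, set $t_{i+1}=t$ and stop. Otherwise set $t_{i+1}=t_i+\lceil m/2\rceil$. Let $z_{i+1}=\Phi^{t_{i+1}-t_i}y_{t_i}$. Since $t_1\ge t/2$, we have $G(z_1)\le\min\{G(x_0),\|x_0-x^\star\|^2/(\eta t)\}$.

Consider a halving step with remainder $m$. Then $m\ge5$, so $1+\eta\lceil m/2\rceil\le\eta m$ and the following segment has length at least $m/5$. By (2) and (3),
$$f(z_{i+2})\le f(z_{i+1})+\tfrac52\ell^2\rho^2.$$
There are at most $\log_2n$ halving steps. The last point $z$ satisfies $\|x_t-z\|^2\le(\rho+\sqrt5\,\ell\rho)^2\le6\ell^2\rho^2$. Smoothness gives $G(x_t)\le2G(z)+\|x_t-z\|^2$. Finally, $(5\log_2n+6)\ell^2\rho^2\le\Gamma$. ∎

## Appendix D. Proof of the Time-Uniform Upper Bound

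### D.1 Counting Critical Times

Note that $1-3\alpha/2=1/(p\gamma)$. Call an integer $N\ge1$ *critical* if some unit vector $e$ satisfies
$$\mathbb E\big[|\langle e,\xi\rangle|;\ \|\xi\|>N^{1/(p\gamma)}\big]>\tfrac18\,\mathbb E|\langle e,\xi\rangle|+N^{-\alpha}.\tag{4}$$

**Lemma 7.** *If $\xi$ has rank $k$, the critical integers are covered by $k$ intervals $[T,KT^\gamma]$, where $K=400^{\gamma/\alpha}$.*

**Proof.** Otherwise greedy covering produces critical integers $M_1,\dots,M_{k+1}$ with $M_{i+1}>KM_i^\gamma$. Let $e_i$ be their witnesses and put $Y_i=\langle e_i,\xi\rangle/\mathbb E|\langle e_i,\xi\rangle|$. By (4), the denominator exceeds $M_i^{-\alpha}$.

Define the seminorms $|Y|_j=\mathbb E[|Y|;\|\xi\|>M_j^{1/(p\gamma)}]$. Every unit vector $e$ has $|\langle e,\xi\rangle|_j\le M_j^{-\alpha/\gamma}$. For $i<j$, the separation gives $M_j^{-\alpha/\gamma}\le400^{i-j}M_i^{-\alpha}$. Therefore
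$$|Y_j|_j>\tfrac18,\qquad |Y_i|_j\le400^{i-j}\quad(i<j),\qquad |Y_i|_j\le1\quad(i>j).$$
The variables $Y_i$ lie in a space of dimension $k$, so there is a nontrivial relation $\sum_iq_iY_i=0$. Choose $j$ maximizing $20^j|q_j|$. Then
$$\tfrac18<|Y_j|_j\le\sum_{i\ne j}20^{j-i}|Y_i|_j\le2\sum_{s\ge1}20^{-s}=\tfrac2{19},$$
a contradiction. ∎

### D.2 One Epoch

Fix a non-idle epoch and condition on the past. For $r\in\{\alpha,\beta\}$, write $\varepsilon=n^{-r}$ and $\lambda=\lambda_r$. Since $n\le N_j\le5n\ell$, the definitions of the exponents give
$$\lambda\le5\ell n\varepsilon^{3/2},\qquad \lambda^{1-p}\le\sqrt\varepsilon,\qquad \lambda^{-p}\le\varepsilon\le\ell^{-6},\qquad \lambda_\beta^{1-p}\le n^{-\beta}.\tag{5}$$

Let $X',X$ be the last two noise vectors of a block, and let $R$ indicate that its diameter is at most $2\lambda$. If $R=0$, some noise vector of the block has norm above $\lambda$. This has probability at most $\ell\lambda^{-p}\le1/4$. By exchangeability, the block passes any $(\lambda,a)$-test with probability $\frac12\mathbb ER\ge3/8$. Define
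$$m(a)=\mathbb E[X;\ \text{the block passes the }(\lambda,a)\text{-test}].$$

*Selection offsets the bias.* Take $r=\alpha$ and a unit vector $e$. Put $Y=\langle e,X\rangle$ and $Y'=\langle e,X'\rangle$. Exchangeability gives $\langle e,m(e)\rangle=\frac12\mathbb E[R\max\{Y,Y'\}]$. Since $Y$ and $Y'$ are independent and centered,
$$\mathbb E\max\{Y,Y'\}=\tfrac12\mathbb E|Y-Y'|\ge\tfrac12\mathbb E|Y|.$$
Splitting according to whether $X$ or another noise vector exceeds $\lambda$ gives
$$\mathbb E[(1-R)\max\{Y,Y'\}]\le2\,\mathbb E[(1-R)Y_+]\le2\,\mathbb E[|Y|;\|X\|>\lambda]+\tfrac14\mathbb E|Y|.$$
Consequently, if $N_j$ is not critical,
$$\langle e,m(e)\rangle\ge-\varepsilon\qquad\text{for every unit vector }e.\tag{6}$$

*Calibration.* Still with $r=\alpha$, let $\Lambda=n^{1/p}=n\varepsilon$ and $Z_i=S_i-S_{i-1}$. The noise in $g''$ is centered and independent of the block, and $\mathbb E\|g-g''\|^p\le4$. Hence
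$$\|Z_i\|\le\Lambda,\qquad \mathbb E_{i-1}\|Z_i\|^2\le4\Lambda^2/n,\qquad \|\mathbb E_{i-1}Z_i-m(a_i)\|\le4\varepsilon.$$
If $N_j$ is not critical, (6) gives $\langle\nabla\psi(S_{i-1}),\mathbb E_{i-1}Z_i\rangle\le5\varepsilon$. Lemma 5 with $h=\Lambda$ yields $\mathbb Ee^{\psi(S_n)/h}\le e^{14}$. So the algorithm chooses $r=\alpha$ except with probability $e^{14-\ell}$.

Whether or not $N_j$ is critical, Lemma 5 with $h=2\Lambda$ gives $\|S_n-\sum_i\mathbb E_{i-1}Z_i\|\le2\ell\Lambda$ except with probability $e^{3-\ell}$. On this event, the choice $r=\alpha$ implies
$$\Big\|\frac1n\sum_im(a_i)\Big\|\le4\ell\varepsilon.\tag{7}$$
If the algorithm chooses $r=\beta$, then (7) holds with $\varepsilon=n^{-\beta}$. Indeed, $m(0)=-\frac12\mathbb E[(1-R)X]$ has norm at most $\lambda^{1-p}+\ell\lambda^{-p}$.

*Descent.* Condition on a calibration satisfying (7), and extend the sequence of blocks indefinitely. The last noise vectors of the passing blocks are i.i.d. copies of a vector $\tilde X$, and the algorithm follows plain SGD with this additive noise. We have $\|\mathbb E\tilde X\|\le11\ell\varepsilon$ and $\mathbb E\|\tilde X\|^p\le8/3$.

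A passing block with $\|X\|>3\lambda$ has all $\ell$ noise norms above $\lambda$. Replace $\tilde X$ by $\tilde X\mathbf 1\{\|\tilde X\|\le3\lambda\}$. This changes its mean by at most $3\lambda^{-p}\le3\varepsilon$, and it changes the first $n$ steps with probability at most $3n\lambda^{-p\ell}\le3ne^{-\ell}$. By (5), the centered truncated noise has norm at most $30\ell n\varepsilon^{3/2}$ and second moment at most $40\ell n\varepsilon^2$.

Thus Lemma 6 applies with $y_t=x_t$ and $\Gamma_j=\ell^6\varepsilon$. By Hoeffding's inequality, at least $n/4$ of the $n$ blocks pass, except with probability $e^{-n/32}\le e^{-\ell}$.

The exceptional events have total probability at most $n^2e^{15-\ell}\le\delta/(2n)$. Outside them, an epoch that starts at distance $d$ from $x^\star$ with gap $G_0$ has three properties:

- The distance stays at most $d+2\ell^{-2}$.
- The gap stays at most $2G_0+\Gamma_j$.
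- The final gap is at most $(8d^2+1)\Gamma_j$.

### D.3 Proof of Theorems 1 and 3(a)

With probability at least $1-\delta$, no exceptional event occurs. Since $\ell\ge20+5j$, all distances are then at most $2$. Set $\Gamma_j=1$ for idle epochs, which include $j=0$. Throughout epoch $j\ge1$, the gap is at most $66\Gamma_{j-1}+\Gamma_j$.

We always have $\Gamma_j\le\ell^6n^{-\beta}$. If $N_j$ is not critical or the epoch is idle, we also have $\Gamma_j\le\ell^{7.5}n^{-\alpha}$. In the idle case this follows from $\alpha/\beta\le5/4$. The rounds of epoch $j$ satisfy $n\le t\le5n\ell$. This proves the first bound everywhere, and the second wherever neither $N_{j-1}$ nor $N_j$ is the critical endpoint of a non-idle epoch.

Since $N_{j+1}\le4N_j$, such an endpoint $N_j$ affects only rounds in $[N_j/4,4N_j]$. Lemma 7 now proves Theorem 1 with $C_p=64K$.

The probability bounds of D.2 hold for every starting point. By Borel–Cantelli, almost surely only finitely many epochs are exceptional. The distances therefore stay bounded, and the same estimates hold eventually with a random constant. At finite rank only finitely many integers are critical. This proves Theorem 3(a). ∎

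## Appendix E. Proof of the Window Lower Bound

*Spike noise.* Given probabilities $\pi_i$ with sum at most one, let $Y_i$ be indicators of disjoint events with these probabilities, drawn afresh each round. For weights $\kappa_i$, put
$$A_i=\kappa_i\pi_i^{-1/p},\qquad \mu_i=\pi_iA_i=\kappa_i\pi_i^\alpha.\tag{8}$$
Then $\mu_i-A_iY_i$ is centered and has $L^p$ norm at most $2\kappa_i$.

**Proof of Theorem 2.** Use spike types $(l,j)$ with $1\le l\le k$ and $0\le j\le J$, ordered lexicographically. Let $n_{l,0}=T_l$, and for $j\ge1$ let $n_{l,j}$ be the geometric midpoint of the $j$th piece of window $l$. These numbers increase with the type. Take $\pi_{l,j}=1/n_{l,j}$ and all weights equal to $1/(3k(J+1))$.

Name the coordinates $u_1,v_1,\dots,u_k,v_k,w$, and let $d_l$ be the sum of the basis vectors of $u_l$ and $v_l$. For signs $s_{l,j}$, with $s_{l,0}=1$, define
$$\xi=\sum_{l,j}s_{l,j}(\mu_{l,j}-A_{l,j}Y_{l,j})\,d_l.$$
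This law has rank $k$ and satisfies Assumption 2.

*The objective for one piece.* Fix $(l,j)$ with $j\ge1$ and drop the index $l$. Write $n=n_j=T^\theta$, where $1<\theta<\gamma$ does not depend on $T$. Below, $o(1)$ refers to $T_1\to\infty$, and $\tilde O$ hides powers of $\log T$.

Let $b$ be the sum of $s_{l',j'}\mu_{l',j'}d_{l'}$ over the type $(l,j)$ and all later types. Let $x'$ collect all coordinates other than $u$ and $w$. Set
$$f(x)=\mu_j\big[u^2+(w-u)^2\big]+\tfrac12\|x'\|^2-\langle b,x\rangle.$$
Its minimizer has $u=w=s_j/2+o(1)$ and $\|x'\|=O(n^{-\alpha})$, so Assumption 1 holds.

*Choosing the signs.* Put $t_-=\lceil n/\log n\rceil$ and $t_+=\lceil n(\log n)^{(m+1)/\alpha}\rceil$. Both lie in the piece. The vector $b$ cancels in $\nabla f+\xi$. Hence the run in which spikes of type $(l,j)$ or later are deleted depends only on earlier signs. Proceeding in the order of the types, choose $s_j$ so that this run has $s_jw_{t_-}\le0$ with probability at least $1/2$. The true run agrees with it up to $t_-$ with probability $1-o(1)$.

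By Markov's inequality, with probability $1-o(1)$ at most $t_+\log T/T=\tilde O(n/T)$ spikes of window $l$ occur by time $t_+$. These three events hold together with probability at least $1/2-o(1)>\delta$. We show that on their intersection the claimed bound fails somewhere in $[t_-,t_+]$.

*The progress budget.* Suppose that it holds throughout. Then $|u_t|,|w_t|=\tilde O(1)$ and $|v_t|=\tilde O(n^{-\alpha/2})$ on this interval. Also $G(x_{t_+})=o(\mu_j)$, so $s_jw_{t_+}\ge1/4$. The $w$-component of $g_t$ is $2\mu_j(w_t-u_t)=\tilde O(n^{-\alpha})$. Thus $\Sigma=\sum_{t_-\le t<t_+}c_t$ satisfies $n^\alpha=\tilde O(\Sigma)$.

Put $\zeta_t=\sum_is_iA_iY_{i,t}$ and $\bar\mu=\sum_{i<j}s_i\mu_i=(1+o(1))\mu_0$. The $u$- and $v$-components of $g_t$ are
$$2\mu_j(2u_t-w_t)+\bar\mu-\zeta_t\qquad\text{and}\qquad v_t+\bar\mu-\zeta_t.$$
The first is at least $\mu_0/2-|\zeta_t|$. When $\zeta_t\ne0$, the second has absolute value at least $|\zeta_t|/2$, so $c_t|\zeta_t|\le2|v_{t+1}-v_t|=\tilde O(n^{-\alpha/2})$. Summing the updates of $u$ gives
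$$\tfrac12\mu_0\Sigma\le|u_{t_+}-u_{t_-}|+\sum_tc_t|\zeta_t|.$$
Therefore $(n/T)^\alpha=\tilde O(1+n^{1-\alpha/2}/T)$. The left side exceeds $1$ by a power of $T$ because $\theta>1$. It exceeds $n^{1-\alpha/2}/T$ by the factor $T^{(1-\theta/\gamma)/p}$. This is a contradiction for large $T$. ∎

## Appendix F. Proofs of the Almost Sure Lower Bounds

In F.1 and F.3 we use (8) with $\kappa_i=2^{-i-2}$ for $i\ge1$, and we put $N_i=\lceil\exp(32^i)\rceil$.

### F.1 Proof of Theorem 3(b)

Take $\pi_i=2^{-i}/N_i$, so that $\mu_i\ge4^{-i-1}N_i^{-\alpha}$. For a finite or infinite sign sequence $s$, write $m_s=\sum_js_j\mu_j$. Let $H$ be the continuous generalized inverse of
$$z\mapsto z+\sum_{i\ge1}\ \sum_{s\in\{\pm1\}^{i-1}}4^{-i}\,\mathbf 1\{z>m_s\}.$$
Then $H$ is nondecreasing and $1$-Lipschitz. For each $s\in\{\pm1\}^{i-1}$, it equals $m_s$ on an interval of length $4^{-i}$.

For an infinite sequence $s$, take $f'=H-m_s$ and $g=H(x)-\sum_is_iA_iY_i$. The jumps above sum to $1/2$ and $|m_s|\le1/4$, so both assumptions hold.

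Let $z_i$ be the midpoint of the interval belonging to $(s_1,\dots,s_{i-1})$. For large $i$, on this interval $f'$ has sign $-s_i$ and magnitude at least $\mu_i/2$. Hence $s_i(x-z_i)\le0$ implies
$$G(x)\ge16^{-i-1}N_i^{-\alpha}>N_i^{-\alpha}/\log N_i.$$

Draw the signs independently and uniformly. Let $\tilde x_i$ be the output at time $N_i$ when spikes of type at least $i$ are deleted. Given the spikes and the seed, it depends only on $s_1,\dots,s_{i-1}$. So $s_i(\tilde x_i-z_i)\le0$ has conditional probability at least $1/2$, and it occurs infinitely often almost surely. Also $\mathbb P\{\tilde x_i\ne x_{N_i}\}\le2^{1-i}$. Borel–Cantelli and Fubini's theorem give a fixed sequence $s$ with the claimed property. ∎

### F.2 Proof of Theorem 3(c)

Suppose that $G(x_t)=O(t^{-r})$ almost surely on every one-dimensional instance. Choose $P>p$ and $s<r$ such that $s(Q+1/2)>1$, where $Q=P/(P-1)$. This is possible because $1/\beta=p/(p-1)+1/2$.

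Let $\zeta\ge1$ have mean $3$ and $\mathbb P\{\zeta>z\}\asymp z^{-P}$ for $z\ge1$. Let $\xi=a$ with probability $3/4$ and $\xi=-a\zeta$ otherwise, where $a\in(0,1]$ is small enough for Assumption 2. This noise has two properties.

1. $\mathbb E\operatorname{clip}(\xi,\lambda)\ge c\min\{\lambda,\lambda^{1-P}\}$ for some $c\in(0,1]$. Indeed, the mean is $\lambda/2$ for $\lambda\le a$ and $\frac14\mathbb E(a\zeta-\lambda)_+$ otherwise.
2. The map $z\mapsto\operatorname{clip}(\xi+z,\lambda)$ is $(2/a)\min\{1,\lambda\}$-Lipschitz on $|z|\le a/2$, because it is constant there when $\lambda\le a/2$.

Put $q_t=\eta_t\min\{1,\lambda_t\}t^{-s}$. We first prove that $\sum_tq_t<\infty$, and then derive a contradiction.

*Large jumps.* Let $\mathcal L=\{t:\eta_t\lambda_t>t^{-s/2}\}$. On $f=x^2/2$ we have $|x_t|=o(t^{-s/2})$. So almost surely only finitely many $t\in\mathcal L$ have $|\xi_t|>1+t^{-s/2}/\eta_t$. These events are independent, and the second Borel–Cantelli lemma gives $\sum_{\mathcal L}(\eta_tt^{s/2})^P<\infty$. In particular, $\eta_t\min\{1,\lambda_t\}$ is bounded over all $t$. Since $3sQ/2>1$, Hölder's inequality gives $\sum_{\mathcal L}q_t<\infty$.

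Let $\mathcal B=\{t:\lambda_t\le t^{s/(P-1)}\}$. Outside $\mathcal L\cup\mathcal B$ we have $q_t\le t^{-s(Q+1/2)}$. Thus $\sum_{t\notin\mathcal B}q_t<\infty$.

*Biased steps.* Let $f'(x)=x^{M-1}/M$ on $[-1,1]$, extended by constants, where $M\ge4$ is even and $r(M-2)/M>s$. By translation, the assumed rate holds from every start in $[-1,1]$. It gives $|x_t|^{M-2}=o(t^{-s})$.

Let $\tau$ be the first $t\ge t_0$ with $|x_t|>1$ or $|f'(x_t)|>act^{-s}/4$. Choose $t_0$ so that $\mathbb P\{\tau=\infty\}>0$. For $t_0\le t<\tau$, properties 1 and 2 bound the conditional drift of $x_t$ above by $-cq_t/2$ on $\mathcal B$ and by $cq_t/2$ elsewhere. Leftward jumps are bounded, because $g_t\le2$. The stopped sum of increments is therefore bounded below. Taking expectations gives $\mathbb P\{\tau=\infty\}\sum_{\mathcal B}q_t<\infty$.

*No contraction.* Keep this objective. By Fubini's theorem, fix a noise sequence for which the rate holds from almost every start in $[-1,1]$. Each update map consists of finitely many nonconstant polynomial pieces, so it is finite-to-one. Each trajectory thus merges with only countably many others.

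Choose two trajectories that obey the rate and never merge. By property 2, for all large $t$,
$$|x_{t+1}-x'_{t+1}|\ge(1-q_t)|x_t-x'_t|.$$
Since $\sum_tq_t<\infty$, their distance does not tend to zero. But both converge to $0$. ∎

### F.3 Proof of Theorem 3(d)

Take $\pi_i=N_i^{-(1-\beta/2)}$. Since $\alpha(1-\beta/2)=\beta$, we have $\mu_i=2^{-i-2}N_i^{-\beta}$. Use coordinates $(v,u_1,u_2,\dots)$ with basis $e_0,e_1,\dots$, and set
$$f=\tfrac12v^2+\sum_i\big[\tfrac12(u_i-2^{-i})_+^2-\mu_iu_i\big],\qquad \xi=\sum_i(\mu_i-A_iY_i)(e_0+e_i).$$
The minimizer has $v=0$ and $u_i=2^{-i}+\mu_i$, and both assumptions hold.

A spike of type $i$ occurs before time $\sqrt{N_i}$ with probability at most $N_i^{-3/10}$. The sum $\sum_{t\le N_i}Y_{i,t}t^{-\beta/2}$ has mean at most $5/4$. Almost surely, therefore, for all large $i$ there is no such early spike and this sum is at most $2^i$.

Fix such an outcome. Suppose that some $(c_t)$ gives $G(x_t)\le t^{-\beta}/\log t$ for all large $t$. When $u_i\le2^{-i-1}$, the gap is at least $2^{-2i-3}N_i^{-\beta}$. So for large $i$, the coordinate $u_i$ exceeds $2^{-i-1}$ at time $N_i$.

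Until it first does so, its gradient component is $-A_iY_{i,t}$. On a spike of type $i$, the $v$-component has magnitude at least $A_i/2$. Hence $u_i$ moves by at most
$$2|v_{t+1}-v_t|\le4\sqrt{2t^{-\beta}/\log t}\le8\cdot32^{-i/2}t^{-\beta/2}.$$
Its total progress is at most $8\cdot2^{-3i/2}$, which is less than $2^{-i-1}$ for $i>8$. This is a contradiction. ∎

## Appendix G. Proof for Smooth Sample Losses

*The rule.* Epoch $j$ has $2n$ rounds, where $n=2^j$. Put
$$\ell=20+8\log n,\quad \varepsilon=n^{-\alpha},\quad \lambda=n\varepsilon^{3/2},\quad \Gamma=\ell^{12}\varepsilon,\quad \eta=\frac1{n\Gamma},\quad \nu_t=\ell^8\varepsilon\sqrt{\frac n{t+1}}.$$
The epoch is idle if $\Gamma>1$. Otherwise, if it starts at $x$, divide all iterates and gradients by $Q=1+\|x\|$ for its duration. This replaces the losses by $Q^{-2}F(Q\,\cdot\,;\omega)$. It preserves smoothness, the moment bound and the form (1), and it makes the initial distance at most one.

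Write $\bar g=\operatorname{clip}(g,\lambda)$. For $n$ rounds, stay still and compute the average $\hat b$ of $\operatorname{clip}(g-\bar g,n\varepsilon)$. Then set $r_0=0$ and, for $t=0,\dots,n-1$, let $\theta_t\ge0$ minimize the norm of
$$z_t=r_t+\bar g_t+\hat b-\theta_tg_t,$$
with $\theta_t=0$ if $g_t=0$. Update
$$x_{t+1}=x_t-\eta\theta_tg_t,\qquad r_{t+1}=z_t-\operatorname{clip}(z_t,\nu_t).$$
If $\|r_t\|>\ell^3\lambda$, *abort* and stay still for the rest of the epoch.

*Basic estimates.* In a non-idle epoch, $\lambda\ge4$, $\lambda^{-p}\le\varepsilon$ and $\lambda^{1-p}=\varepsilon^{(3-p)/2}\le\sqrt\varepsilon$. At points within distance $2$ of $x^\star$, we have $\|g-\xi\|\le2$ and $\mathbb E\|g\|^p\le9$. For a convex $1$-smooth loss, $\|g-\xi\|^2$ is at most twice its Bregman divergence between $x$ and $x^\star$. Hence $\mathbb E\|g-\xi\|^2\le2G(x)$.

Let $b=\mathbb E[\xi-\operatorname{clip}(\xi,\lambda)]$, so that $\|b\|\le\sqrt\varepsilon$. The map $g\mapsto g-\bar g$ is nonexpansive and vanishes on the ball of radius $\lambda$. Thus
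$$\|\mathbb E[g-\bar g]-b\|\le2\,\mathbb P\{\|\xi\|>\lambda-2\}\le8\varepsilon.$$
Also $\|g-\bar g\|\le\|\xi\|$. Lemma 5 with $h=2n\varepsilon$ gives $\|\hat b-b\|\le3\ell\varepsilon$ except with probability $e^{2-\ell}$. Condition on this bound.

*The virtual iterate.* Let $\tau$ be the first $t$ with $\|r_t\|>\ell^3\lambda$, or $\|x_t-x^\star\|>2$, or $G(x_t)>6\Gamma n/(t+1)$. Put $\tau=n$ if there is none. The sequence $y_t=x_t-\eta r_t$ satisfies
$$y_{t+1}=y_t-\eta\big(\bar g_t+\hat b-\operatorname{clip}(z_t,\nu_t)\big).$$
Take $u_t=\bar g_t-\mathbb E_t\bar g_t$. It has norm at most $2\lambda$ and second moment at most $9n\varepsilon^2$. The remaining error has norm at most $(3\ell+8)\varepsilon+\nu_t\le\ell\nu_t$. Since $\|r_{t+1}\|\le\|r_t\|+\|\hat b\|$, we have $\|x_t-y_t\|\le\eta(\ell^3\lambda+2)\le\rho$ for $t\le\tau$.

So Lemma 6 applies. On its event, the second and third stopping conditions never occur.

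*Aborts are eventually rare.* Let $V$ be the finite-dimensional span of the unscaled noise. By compactness, $\kappa=\min\{\mathbb E|\langle e,\xi\rangle|:e\in V,\|e\|=1\}$ is positive; take $\kappa=1$ if $V=\{0\}$. Suppose that $\ell\kappa\ge Q$, and put $\chi=\ell\sqrt\varepsilon\le1$. Since $b\in V$, the scaled noise satisfies
$$\langle e,b\rangle\le\chi\,\mathbb E|\langle e,\xi\rangle|\qquad\text{for all }e.$$

Let $m_t=\operatorname{sign}\langle r_t,g_t\rangle\operatorname{clip}(\chi g_t,\lambda)$. The vector $\bar g_t+m_t$ is a nonnegative multiple of $g_t$, so the choice of $\theta_t$ gives
$$\|r_{t+1}\|\le(\|r_t+b-m_t\|-\nu_t/2)_+.$$
Take $h=\ell^2\lambda$, which bounds both $\nu_t$ and $\|b-m_t\|$.

Suppose that $t<\tau$ and $\|r_t\|\ge3h$, and let $e=r_t/\|r_t\|$. Using $\chi^p\lambda^{1-p}\le\varepsilon$, we obtain
$$\langle e,b-\mathbb E_tm_t\rangle\le\chi\sqrt{2G(x_t)}+9\varepsilon\le\frac{\sqrt{12}\,\nu_t}{\ell}+9\varepsilon,\qquad \frac{2\,\mathbb E_t\|b-m_t\|^2}{h}\le\varepsilon.$$
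These two bounds sum to at most $\nu_t/4$. Outside the ball of radius $h$, the radial slope of $\psi$ is at least $1/2$. Hence $\psi(r_{t+1})\le\psi(r_t+b-m_t)-\nu_t/4$. By Lemma 5, $W_t=e^{\psi(r_t)/h}$ satisfies $\mathbb E_tW_{t+1}\le W_t$.

If instead $\|r_t\|<3h$, then $W_{t+1}\le e^5$. It follows that $\mathbb EW_\tau\le(n+1)e^5$, so $\mathbb P\{\|r_\tau\|>\ell^3\lambda\}\le(n+1)e^{5-\ell}$.

*Conclusion.* All exceptional probabilities are summable over epochs, whatever the starting points. Almost surely, from some epoch on, the unscaled initial distances satisfy $d_{j+1}\le d_j+2\ell^{-2}(d_j+2)$. Since $\sum_j\ell^{-2}<\infty$, both $d_j$ and $Q$ stay bounded. Eventually $\ell\kappa\ge Q$, so eventually no epoch aborts.

Lemma 6 then bounds the unscaled gap by $3Q^2\Gamma$ at the end of each epoch. During the epoch, the gap is at most twice its initial value plus $Q^2\Gamma$. This proves Theorem 4. ∎
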